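# A SHORT PROOF OF THE LEARNING RATE FOR ONLINE QUANTILE REGRESSION WITH VARYING THRESHOLDS AND NON-IDENTICAL SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Jiang's learning rate for online kernel quantile regression with decreasing thresholds and non-identically distributed samples. The proof applies one telescoping inequality to two comparison functions and needs no estimate of the regularization path. It gives a rate at least as fast on a larger range of parameters. We make explicit a condition on the conditional distributions that the original argument needs, and show by an example that the statement fails if it is omitted.

**Keywords:** online learning, quantile regression, non-identical sampling, last iterate, reproducing kernel Hilbert spaces

**2010 MR Subject Classification:** 62J99, 68T05

## 1 Introduction

Conditional quantiles can be learned from a data stream by stochastic subgradient descent in a reproducing kernel Hilbert space (RKHS). Hu, Xiang and Zhou [1] analyzed such an algorithm, with a shrinking insensitive zone in the loss to encourage sparsity. Online learning from samples whose marginal distributions change with time was studied in [2, 3]. Jiang [4, Theorem 2.6] obtained a learning rate when both features are present.

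The proof in [4], the only one we know, tracks the minimizer $f_{\lambda_t}^{\epsilon_t}$ of a regularized risk as the parameters $\lambda_t$ and $\epsilon_t$ vary. It imports two stability estimates for this minimizer from [1], a quadratic growth lemma from [5] and a bound for exponential sums from [2]. These are combined through two Young inequalities with four tuned parameters.

None of these ingredients is needed here. The regularized excess risk of a *fixed* function is nonnegative and nonincreasing in time, so varying the regularization parameter costs nothing. The threshold changes the loss by at most $\epsilon_t$. We can therefore work with risks throughout and compare the algorithm with its own earlier iterates.

Comparison with earlier iterates through suffix averages is due to Zhang [6] and Shamir and Zhang [7]. The form weighted by step sizes was used for kernel methods by Lin, Rosasco and Zhou [8], and for unregularized online learning with identical sampling by Lin and Zhou [9]; see also [10]. Our change of measure estimate adapts the arguments of [2, 3], and the norm bound on the iterates is standard [4, 5]. Our contribution is to show that these elementary devices replace the whole analysis of the moving minimizer. Every estimate we use is proved below.

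Section 2 describes the setting and states the results. Section 3 contains the proofs. Section 4 gives two examples showing that the printed statements in [4] require corrections.

## 2 Background and Algorithm

Let $(\mathcal X,d)$ be a separable metric space and let $\mathcal Y\subset\mathbb R$. Let $K$ be a Mercer kernel on $\mathcal X$ with $\kappa=\sup_x\sqrt{K(x,x)}<\infty$, and let $(\mathcal H_K,\|\cdot\|)$ be its RKHS. With $K_x=K(x,\cdot)$, we have $f(x)=\langle f,K_x\rangle$ and $|f(x)|\le\kappa\|f\|$.

### 2.1 The Online Algorithm

Fix $0<\tau<1$. The $\epsilon$-insensitive pinball loss is
$$\psi^\epsilon(u)=\max\{(1-\tau)(u-\epsilon),\,-\tau(u+\epsilon),\,0\},$$
and $\psi=\psi^0$ is the pinball loss. These functions are convex and 1-Lipschitz, and
$$0\le\psi-\psi^\epsilon\le\epsilon.\tag{2.1}$$

**Definition 2.1** Given samples $z_t=(x_t,y_t)$, set $f_1=0$ and
$$f_{t+1}=f_t-\eta_tG_t,\qquad G_t=(\psi^{\epsilon_t})'_-(f_t(x_t)-y_t)K_{x_t}+\lambda_tf_t.\tag{2.2}$$
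Here $\eta_t=\eta_1t^{-\alpha}$, $\lambda_t=\lambda_1t^{-p}$ and $\epsilon_t=\epsilon_1t^{-\beta}$, with $\eta_1,\lambda_1,\epsilon_1,\alpha,p,\beta>0$.

### 2.2 Non-Identical Sampling

Let $\rho$ be a Borel probability measure on $\mathcal X\times\mathcal Y$ with $\int|y|\,d\rho<\infty$, marginal $\rho_{\mathcal X}$ and conditional distributions $\rho_x$. The samples are independent. The law $\rho^{(t)}$ of $z_t$ has marginal $\rho^{(t)}_{\mathcal X}$ and the same conditional distributions $\rho_x$.

Fix $0<s\le1$. The Hölder space $C^s$ of a metric space has norm
$$\|h\|_{C^s}=\sup_x|h(x)|+\sup_{x\ne u}\frac{|h(x)-h(u)|}{d(x,u)^s}.$$

**Definition 2.2** The sampling has *index* $b>0$ if
$$\|\rho^{(t)}_{\mathcal X}-\rho_{\mathcal X}\|_{(C^s(\mathcal X))^*}\le C_0t^{-b},\qquad t\ge1,\tag{2.3}$$
and the conditional distributions are Lipschitz-$s$ in the sense of Hu and Zhou [3]:
$$\|\rho_x-\rho_u\|_{(C^s(\mathcal Y))^*}\le C_\rho\,d(x,u)^s,\qquad x,u\in\mathcal X.\tag{2.4}$$
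If (2.3) holds in the total variation norm, we do not require (2.4).

The total variation case covers identical sampling and the perturbed densities in [4, Section 2.2].

Jiang also assumes a Lipschitz-$s$ condition and attributes it to [3], but the formula printed as [4, (2.8)] is
$$\rho_x(\{y:u<y\le v\})\le C_\rho|u-v|^s.\tag{2.5}$$
This says nothing about how $\rho_x$ varies with $x$, and the change of measure in [4, Lemma 3.2] needs such information. Example 4.1 shows that the theorem is false with (2.5) in place of (2.4). We therefore read "Lipschitz-$s$" as in [3]. We never use (2.5).

### 2.3 Learning Rates

Let $f_{\rho,\tau}(x)$ be the $\tau$-quantile of $\rho_x$, assumed unique. This function minimizes the generalization error $\mathcal E(f)=\int\psi(f(x)-y)\,d\rho$, so
$$\mathcal R(f):=\mathcal E(f)-\mathcal E(f_{\rho,\tau})\ge0.$$
As in [4], we assume the approximation condition
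$$\mathcal D(\lambda):=\inf_{f\in\mathcal H_K}\Big\{\mathcal R(f)+\frac\lambda2\|f\|^2\Big\}\le\mathcal D_0\lambda^\gamma,\qquad\lambda>0,\tag{2.6}$$
with $\mathcal D_0>0$ and $0<\gamma<1$, and the kernel condition
$$\|K_x-K_u\|^2=K(x,x)-2K(x,u)+K(u,u)\le\kappa_{2s}^2\,d(x,u)^{2s}.\tag{2.7}$$

**Theorem 2.3** Assume that the sampling has index $b$, that (2.6) and (2.7) hold, and that $\alpha+p<1$. Put $\mu=\min\{\alpha,\beta,b-p\}$. There is a constant $C$ such that
$$\mathbb E\,\mathcal R(f_n)\le C\big\{n^{-p\gamma}+n^{-\mu}(1+\log n)\big\},\qquad n\ge1.\tag{2.8}$$

This contains the main theorem of [4], with no logarithmic loss.

**Theorem 2.4** ([4, Theorem 2.6]) Assume that the sampling has index $b$, that (2.6) and (2.7) hold, and that
$$0<p<\min\Big\{\frac{2+\beta}5,\frac2{5-\gamma},\frac{(\beta+1)s}3\Big\},\tag{2.9}$$
$$p<\alpha<\min\Big\{\frac{2+p\gamma-3p}2,\frac{2+\beta-3p}2,(\beta+1)s-2p\Big\}.\tag{2.10}$$
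Put $\omega=\min\{\theta^*/2,\ \beta s-p,\ p\gamma\}$, where
$$\theta^*=\min\{2+p\gamma-3p-2\alpha,\ 2+\beta-3p-2\alpha,\ 2(\beta+1)s-4p-2\alpha,\ \alpha-p,\ b-2p\}.$$
Then, with $C'$ independent of $T$,
$$\mathbb E\big[\mathcal E(f_{T+1})-\mathcal E(f_{\rho,\tau})\big]\le C'T^{-\omega}.\tag{2.11}$$

The display in [4] subtracts $\mathcal E(f_{\lambda_T}^{\epsilon_T})$, where $f_\lambda^\epsilon$ minimizes $\int\psi^\epsilon(f(x)-y)\,d\rho+\frac\lambda2\|f\|^2$. That form follows from (2.11), since $f_{\rho,\tau}$ minimizes $\mathcal E$.

Theorem 2.3 also gives faster rates. The inequalities $6\omega\le2-(5-\gamma)p$ and $\omega\le p\gamma$ force $\omega\le\frac25\cdot\frac\gamma{1+\gamma}$. When $b\ge1$, (2.8) gives every positive exponent $\nu<\frac\gamma{1+\gamma}$: take $p=\nu/\gamma$, $\nu<\alpha<1-p$ and $\beta>\nu$.

A noise condition converts these risk bounds into norm bounds.

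**Definition 2.5** Let $0<\varphi\le\infty$ and $\xi>1$. The measure $\rho$ has a $\tau$-quantile of $\varphi$-average type $\xi$ if there are positive functions $b_\tau,w_\tau$ with $A:=(b_\tau w_\tau^{\xi-1})^{-1}\in L^\varphi_{\rho_{\mathcal X}}$ and the following property. For $q=f_{\rho,\tau}(x)$ and $0<w\le w_\tau(x)$, both $(q-w,q)$ and $(q,q+w)$ have $\rho_x$-measure at least $b_\tau(x)w^{\xi-1}$.

**Corollary 2.6** In Theorem 2.4, assume also this noise condition, with $w_\tau\le M$ for a constant $M$. For $r=\varphi\xi/(\varphi+1)$, read as $r=\xi$ if $\varphi=\infty$, we have
$$\mathbb E\big\|\min\{|f_{T+1}-f_{\rho,\tau}|,M\}\big\|_{L^r_{\rho_{\mathcal X}}}\le C^*\|A\|_{L^\varphi_{\rho_{\mathcal X}}}^{1/\xi}\,T^{-\omega/\xi},$$
with $C^*$ independent of $T$.

If $\mathcal Y$ lies in an interval of length $M$, this bounds the error of $f_{T+1}$ clipped to that interval. The version in [4, Theorem 2.8] has no truncation, and Example 4.2 shows that it fails in that generality.

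## 3 Technical Estimates and Proofs

We work under the assumptions of Theorem 2.3. All constants are deterministic and independent of the time indices. Put
$$F_t(f)=\mathcal R(f)+\frac{\lambda_t}2\|f\|^2,\qquad u_t=\eta_t\,\mathbb EF_t(f_t).$$
For each fixed $f$, the sequence $\eta_tF_t(f)$ is nonincreasing.

### 3.1 Error Caused by the Change of Distribution

**Lemma 3.1** There is a constant $C_1$ such that, for all $f,g\in\mathcal H_K$, the function $h(x,y)=\psi(f(x)-y)-\psi(g(x)-y)$ satisfies
$$\Big|\int h\,d(\rho^{(t)}-\rho)\Big|\le C_1t^{-b}(1+\|f\|+\|g\|).$$

**Proof** Let $N=\|f\|+\|g\|$ and $H(x)=\int h(x,y)\,d\rho_x(y)$. The integral to be bounded is $\int H\,d(\rho^{(t)}_{\mathcal X}-\rho_{\mathcal X})$. Since $\psi$ is 1-Lipschitz, $|h|$ and $|H|$ are at most $\kappa N$. This settles the total variation case.

In the other case, note that
$$|h(u,y)-h(u,y')|\le2\min\{|y-y'|,\kappa N\}\le2(1+\kappa N)|y-y'|^s,$$
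so $\|h(u,\cdot)\|_{C^s(\mathcal Y)}\le2+3\kappa N$. By (2.7) and (2.4),
$$\begin{aligned}|H(x)-H(u)|&\le\int|h(x,y)-h(u,y)|\,d\rho_x+\Big|\int h(u,y)\,d(\rho_x-\rho_u)\Big|\\&\le\{\kappa_{2s}N+C_\rho(2+3\kappa N)\}\,d(x,u)^s.\end{aligned}$$
Now apply (2.3) to $H$. ∎

### 3.2 One-Step Analysis

We first fix a constant $B\ge\max\{\kappa,\,2(\mathcal D_0\lambda_1^{1+\gamma})^{1/2}\}$ such that
$$\lambda_t\|f_t\|\le B,\qquad t\ge1.\tag{3.1}$$
To see that one exists, choose $t_0$ with $\eta_{t_0}\lambda_{t_0}\le1$. By (2.2),
$$\|f_{t+1}\|\le|1-\eta_t\lambda_t|\,\|f_t\|+\kappa\eta_t,$$
so a large deterministic $B$ works for $t\le t_0$. For $t\ge t_0$, induction gives $\|f_{t+1}\|\le(1-\eta_t\lambda_t)B/\lambda_t+B\eta_t=B/\lambda_t\le B/\lambda_{t+1}$.

**Lemma 3.2** There is a constant $C_2$ with the following property. Let $1\le k\le n\le2k$, and let $g\in\mathcal H_K$ depend only on $z_1,\dots,z_{k-1}$ and satisfy $\lambda_k\|g\|\le B$. Then
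$$\frac1{n-k+1}\sum_{t=k}^nu_t\le\eta_k\,\mathbb EF_k(g)+\frac{\mathbb E\|f_k-g\|^2}{2(n-k+1)}+C_2n^{-\alpha-\mu}.\tag{3.2}$$

**Proof** Let $k\le t\le n$. The vector $G_t$ is a subgradient at $f_t$ of the convex function
$$Q_t(f)=\psi^{\epsilon_t}(f(x_t)-y_t)+\frac{\lambda_t}2\|f\|^2,$$
and $\|G_t\|\le2B$ by (3.1). Expanding $\|f_t-g-\eta_tG_t\|^2$ gives
$$\eta_t\{Q_t(f_t)-Q_t(g)\}\le\eta_t\langle G_t,f_t-g\rangle\le\tfrac12\|f_t-g\|^2-\tfrac12\|f_{t+1}-g\|^2+2B^2\eta_t^2.$$
The pair $(f_t,g)$ is independent of $z_t$, and both functions have norm at most $B/\lambda_t$. Take expectations, replacing $\psi^{\epsilon_t}$ with $\psi$ by (2.1) and $\rho^{(t)}$ with $\rho$ by Lemma 3.1. We obtain
$$\begin{aligned}u_t\le{}&\eta_t\,\mathbb EF_t(g)+\tfrac12\mathbb E\|f_t-g\|^2-\tfrac12\mathbb E\|f_{t+1}-g\|^2\\&+\eta_t\big\{2B^2\eta_t+\epsilon_t+C_1t^{-b}(1+2B/\lambda_t)\big\}.\end{aligned}$$
The first term is at most $\eta_k\mathbb EF_k(g)$. The last is at most $C_2n^{-\alpha-\mu}$, because $n/2\le t\le n$. Averaging over $t=k,\dots,n$ proves (3.2). ∎

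### 3.3 Bounding the Last Iterate

**Proof of Theorem 2.3** Fix $n\ge2$. Put $m=\lceil n/2\rceil$ and $\delta=C_2n^{-\alpha-\mu}$. For $m\le k\le n$, let $S_k$ be the left side of (3.2).

First take $g=f_k$ in (3.2). This gives $S_k\le u_k+\delta$, so for $m\le k<n$,
$$(n-k)S_{k+1}=(n-k+1)S_k-u_k\le(n-k)S_k+\delta.$$
Dividing by $n-k$ and summing over $k$ yields
$$u_n=S_n\le S_m+\delta(1+\log n).\tag{3.3}$$

Next take $k=m$ and a deterministic $g$ with $F_m(g)\le2\mathcal D_0\lambda_m^\gamma$, which exists by (2.6). This choice is allowed because $\lambda_m^2\|g\|^2\le2\lambda_mF_m(g)\le B^2$. We have $2(n-m+1)\ge m$ and
$$\|f_m-g\|^2\le2\|f_m\|^2+2\|g\|^2\le\frac4{\lambda_m}\{F_m(f_m)+F_m(g)\}.$$
Hence (3.2) gives
$$S_m\le q_mu_m+2(1+q_m)\mathcal D_0\eta_m\lambda_m^\gamma+\delta,\qquad q_m=\frac4{m\eta_m\lambda_m}.\tag{3.4}$$
Here $q_m\to0$, since $\alpha+p<1$.

Let $a_n=n^{-\alpha}\{n^{-p\gamma}+n^{-\mu}(1+\log n)\}$. The ratio $a_m/a_n$ is bounded. So (3.3) and (3.4) provide constants $C_3$ and $n_0$ such that
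$$\frac{u_n}{a_n}\le\frac12\,\frac{u_m}{a_m}+C_3,\qquad n>n_0.$$
By induction, $u_n/a_n\le\max\{2C_3,\max_{j\le n_0}u_j/a_j\}$ for all $n$. Since $\mathbb E\mathcal R(f_n)\le u_n/\eta_n$, this proves (2.8). ∎

### 3.4 Deducing the Stated Rates

**Proof of Theorem 2.4** By (2.10), $\alpha+p<1-p(1-\gamma)/2<1$, so Theorem 2.3 applies. Moreover,
$$\omega\le\frac{\alpha-p}2<\alpha,\qquad\omega\le\beta s-p<\beta,\qquad\omega\le\frac b2-p<b-p.$$
Thus $\omega<\mu$, which absorbs the logarithm. As also $\omega\le p\gamma$, (2.8) with $n=T+1$ gives (2.11). ∎

**Proof of Corollary 2.6** We use the comparison argument of Steinwart and Christmann [11]. For $f\in\mathcal H_K$, put $V=\min\{|f-f_{\rho,\tau}|,M\}$. Fix $x$ and let $q=f_{\rho,\tau}(x)$. If $f(x)\ge q$, then
$$\Delta(x):=\int\{\psi(f(x)-y)-\psi(q-y)\}\,d\rho_x=\int_0^{f(x)-q}\{\rho_x(y<q+w)-\tau\}\,dw.$$
The last integrand is at least $b_\tau\min\{w,w_\tau\}^{\xi-1}$, and hence at least $b_\tau(ww_\tau/M)^{\xi-1}$ when $w\le M$. Integrating gives $V^\xi\le\xi M^{\xi-1}A\Delta$ at $x$. The case $f(x)<q$ is symmetric.

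Since $\int\Delta\,d\rho_{\mathcal X}=\mathcal R(f)$ and $\xi/r=1+1/\varphi$, Hölder's inequality yields
$$\|V\|_{L^r_{\rho_{\mathcal X}}}^\xi\le\xi M^{\xi-1}\|A\|_{L^\varphi_{\rho_{\mathcal X}}}\mathcal R(f).$$
Take $f=f_{T+1}$ and apply Jensen's inequality and (2.11). ∎

## 4 Examples

These examples justify the two corrections made in Section 2 and play no part in the proofs. In both we take $\tau=1/2$, $p=0.1$, $\alpha=0.3$ and $\beta=1$. Conditions (2.9) and (2.10) then hold for the values of $s$ and $\gamma$ given below.

**Example 4.1** (Condition (2.5) cannot replace (2.4).) Let $\mathcal X=\{0\}\cup\{1/j:j\ge1\}$ with the usual distance, and let $K(x,u)=\min\{1-x,1-u\}$. This kernel is Lipschitz and $\|K_x-K_u\|^2=|x-u|$, so (2.7) holds with $s=1/2$. Writing $\delta_x$ for a point mass, put
$$\rho_{\mathcal X}=\tfrac12\delta_0+\sum_{j\ge1}2^{-j-1}\delta_{1/j},\qquad\rho^{(t)}_{\mathcal X}=\rho_{\mathcal X}+\tfrac12(\delta_{1/t}-\delta_0).$$
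Then (2.3) holds with $b=1/2$. Let $\rho_0$ be uniform on $[0,2]$, and let $\rho_x$ be uniform on $[-1,1]$ for $x\neq0$. Then (2.5) holds, and $f_{\rho,\tau}$ is the indicator of $\{0\}$.

The function $g_j=j(K_0-K_{1/j})$ equals $\max\{1-jx,0\}$. It satisfies $\|g_j\|^2=j$ and $\mathcal R(g_j)\le2^{-j}$. Using $j=\lceil\lambda^{-1/2}\rceil$ for $\lambda\le1$ and the zero function for $\lambda>1$, we obtain (2.6) with $\gamma=1/2$. So all printed hypotheses of [4, Theorem 2.6] hold, and $\omega=1/20$.

However, the point $0$ is never sampled, so the $y_t$ are uniform on $[-1,1]$ and independent of the inputs. Changing the sign of every $y_t$ almost surely changes the sign of every $f_t$. Hence $\mathbb Ef_t(x)=0$ for all $x$, and Jensen's inequality gives
$$\mathbb E\,\mathcal R(f_{T+1})\ge\mathcal R(0)=\tfrac18\qquad\text{for all }T.$$
Thus (2.11) fails. The form with $f_{\lambda_T}^{\epsilon_T}$ fails too, since (2.1) gives $\mathcal R(f_{\lambda_T}^{\epsilon_T})\le\mathcal D(\lambda_T)+\epsilon_T\to0$.

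**Example 4.2** (The truncation in Corollary 2.6 cannot be dropped.) Let $\mathcal X=\{1,2,\dots\}$ with the discrete metric, $K(i,j)=\mathbf 1_{\{i=j\}}$ and $s=1$. Let $\rho_{\mathcal X}(\{j\})=3\cdot4^{-j}$, let $\rho_j$ be uniform on $[2^j-1,2^j+1]$, and let $\rho^{(t)}=\rho$. Then $\int|y|\,d\rho=3$, and (2.3), (2.4), (2.5) and (2.7) hold.

Setting $f_{\rho,\tau}(j)=2^j$ to zero for $j>J$ shows that $\mathcal D(\lambda)\le3\cdot2^{-J}+\lambda4^J$ for every integer $J\ge0$. This gives (2.6) with $\gamma=1/3$. Definition 2.5 holds with $\xi=2$, $\varphi=\infty$, $b_\tau=1/2$ and $w_\tau=1$, so $r=2$.

Each $f_{T+1}$ is bounded, whereas $f_{\rho,\tau}\notin L^2_{\rho_{\mathcal X}}$. The untruncated error $\|f_{T+1}-f_{\rho,\tau}\|_{L^2_{\rho_{\mathcal X}}}$ is therefore infinite for every $T$.
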